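\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
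\newcommand{\TT}{\mathcal{T}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\coc}[1]{\mathbin{\overset{#1}{\blacklozenge}}}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A Residue Formula for Randomly Rotated\\
Compositions of Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $B$ be arbitrary maximally monotone operators on $\RR^n$,
$n\geq3$, and let $U$ be a Haar distributed orthogonal matrix. We
determine exactly the law of the least-norm primal-dual solution of
$0\in Ax+U^*B(Ux)$ on the set where the primal and dual vectors are
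linearly independent. It is a residue of the laws of a one-parameter
family of auxiliary problems. These problems contain no random matrix,
and they reduce to four scalar conditions on the resolvents of $A$ and
$B$ along two independent random directions. Moreover, once weighted by
the sine of the angle between the primal and dual vectors, the law is at
most $\sqrt{2\pi n}$ times that of one member of the family. This
constant is asymptotically optimal. No smoothness, separability, strong
monotonicity, or constraint qualification is assumed. The results apply
to standard, parallel, and resolvent compositions with a randomly
rotated linear operator, of norm at most $1$ in the last case.
\end{abstract}

\noindent\textbf{Keywords.} Haar measure, integral geometry, monotone
operator, parallel composition, resolvent composition, variational
inequality.

\smallskip
\noindent\textbf{MSC classification.} 47H05, 49J53, 53C65, 60B20.

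\section{Introduction}

In this paper, $\GG=\RR^n$ with $n\geq3$, $\Sph$ is the unit sphere of
$\GG$, and $\HH$ is a Euclidean space. The matrix $U$ is Haar
distributed on the orthogonal group $O(n)$, and $e$ and $f$ are
independent and uniformly distributed on $\Sph$. Given a linear operator
$L\colon\HH\to\GG$, a maximally monotone operator $B\colon\GG\to2^\GG$,
and $\gamma\geq0$, set
\begin{equation}\label{e:coc}
L\coc{\gamma}B=L^*\circ(B^{-1}+\gamma\Psi)^{-1}\circ L,
\quad\text{where}\quad\Psi=\Id-L\circ L^*.
\end{equation}
For $\gamma>0$, this is the resolvent cocomposition. It was introduced
for $\gamma=1$ by Combettes \cite{Comb23} and studied as a function of
$\gamma$ by Cornejo \cite{Corn24}, whose Propositions~3.2 and~3.3 give
the expression \eqref{e:coc} and the explicit resolvent
\begin{equation}\label{e:expl}
J_{\gamma(L\coc{\gamma}B)}=\Id-L^*\circ(\Id-J_{\gamma B})\circ L.
\end{equation}
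For $\gamma=0$, \eqref{e:coc} is the standard composition
$L^*\circ B\circ L$. If the latter is maximally monotone and
$\|L\|\leq1$, it is the graph limit of the family
\cite[Proposition~5.12]{Corn24}. However, \eqref{e:expl} does not yield
its resolvent, since the index $\gamma$ vanishes in the limit.

The question behind these constructions is whether the resolvent of
$L^*\circ B\circ L$, or a zero of a sum, can be expressed through the
resolvents of the constituents. No general expression is available for a
given $L$. We show that there is an exact expression \emph{in law} when
$L$ is replaced by $U\circ L$. The model problem is
$0\in Ax+U^*B(Ux)$, where $A$ is also maximally monotone. In primal-dual
form, it asks for $(x,y,u,v)\in\GG^4$ such that
\begin{equation}\label{e:vi}
u\in Ax,\quad v\in By,\quad\text{and}\quad-(u,v)\in N_K(x,y),
\end{equation}
where $N_K$ is the normal cone operator of $K=\gra U$. We compare it
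with the problems in which $K$ is one of the following cones.

\begin{definition}\label{d:1}
Let $\beta\in\left]0,\pi/2\right]$. The \emph{auxiliary cone}
$K_\beta(e,f)$ is the set of $(x,y)\in\GG^2$ such that
\begin{equation}\label{e:cone}
\begin{cases}
\|x-\scal{x}{e}e\|\sin\beta+\scal{x}{e}\cos\beta\leq\scal{y}{f}\\
\|y-\scal{y}{f}f\|\sin\beta+\scal{y}{f}\cos\beta\leq\scal{x}{e}.
\end{cases}
\end{equation}
\end{definition}

Let $S_U$ and $S_\beta$ be the solutions of least norm to \eqref{e:vi},
when solutions exist, for $K=\gra U$ and $K=K_\beta(e,f)$. Fix
$\delta\in\left]0,\pi/2\right[$. Let $W\subset\GG^4$ be a Borel set on
which each of the pairs $(x,u)$ and $(y,v)$ is linearly independent and
makes an angle greater than $\delta$. In $W$, the auxiliary problems
with $\beta\leq\delta$ decouple: their solutions satisfy
\begin{equation}\label{e:dec}
x=J_{\mu_1A}(\tau_1e)\quad\text{and}\quad y=J_{\mu_2B}(\tau_2f),
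\end{equation}
where $\mu_1,\mu_2\geq0$ and $\tau_1,\tau_2>0$ obey four scalar
conditions (Corollary~\ref{c:res}). Thus, $B$ enters through a resolvent
evaluated in a uniformly distributed direction, just as it does in
\eqref{e:expl} when $L$ is replaced by $U\circ L$.

Our main result, Theorem~\ref{t:1}, states that
$\beta\mapsto\Pb(S_\beta\in W)$ extends from $\left]0,\delta\right]$ to
an entire function and that
\begin{equation}\label{e:intro}
\Pb(S_U\in W)=c_n\Res_{\beta=0}\frac{\Pb(S_\beta\in W)}{\sin^n\beta},
\quad\text{where}\quad
c_n=2\sqrt{\pi}\,\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}.
\end{equation}
The residue is a linear combination of $2n-2$ values of this function.
Its nodes and its real weights depend on $n$ and $\delta$, but not on
$A$, $B$, or $W$. The theorem also implies that
\begin{equation}\label{e:intro2}
\Pb(S_U\in W)\leq\frac{\sqrt{2\pi n}}{\sin\delta}\,\Pb(S_{\pi/2}\in W).
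\end{equation}
Maximal monotonicity is the only assumption on the operators. The
theorem does not describe the solutions for which $x$ and $u$ are
linearly dependent. Such solutions have probability zero after almost
every translation of the graphs (Remark~\ref{r:gen}).

Three lines of earlier work are related to this one. The first is the
convex Gaussian min-max theorem \cite{Gord85,Thra14}, from which we
borrow the idea of trading a random matrix for two random vectors. It
compares the optimal \emph{values} of convex-concave problems with a
Gaussian matrix. By contrast, \eqref{e:intro} and \eqref{e:intro2}
concern the laws of the solutions themselves and need no objective
function.

The second is the high-dimensional theory of rotationally invariant
models. For self-adjoint linear operators, relations such as
\eqref{e:dec} express free subordination \cite{Bian98}. For nonlinear
problems, the main tool has been vector approximate message passing
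\cite{Rang19}. It gives asymptotic descriptions of estimators with
separable convex penalties \cite{Gerb20,LiSu23}, and finite-sample
bounds for the iterates of the algorithm \cite{Cade23}. Our statements
hold in each fixed dimension, for operators that need be neither
separable nor subdifferentials. Unlike those works, we do not identify
deterministic limits of the scalars in \eqref{e:dec}.

The third line consists of exact formulas in fixed dimension: the
kinematic formulas for convex bodies and cones \cite{Amel14,Schn08},
their application to random conic programs \cite{Amel15}, and the finite
free convolution of characteristic polynomials \cite{Marc22}. Our method
belongs to this tradition, and it treats monotone graphs as manifolds in
the spirit of \cite{Albe99}. We know of no earlier exact formula of this
kind for general monotone inclusions.

Section~\ref{sec:2} collects notation and three lemmas. The auxiliary
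cones are analyzed in Section~\ref{sec:3}. In Section~\ref{sec:4}, the
laws of $S_U$ and $S_\beta$ are computed for smooth operators. The main
theorem is proved in Section~\ref{sec:5} and applied to compositions in
Section~\ref{sec:6}.

\section{Notation and background}\label{sec:2}

Standard facts on monotone operators are taken from \cite{Livre1}. The
resolvent of an operator $M$ on a Euclidean space $\XX$ is
$J_M=(\Id+M)^{-1}$. By Minty's theorem, $M\mapsto2J_M-\Id$ is a
bijection from the maximally monotone operators onto the nonexpansive
self-maps of $\XX$. Maximal monotonicity is preserved by Cartesian
products, by the addition of a monotone linear operator, and by partial
inversion \cite{Spin83}. We call $M\colon\XX\to\XX$ \emph{regular} if it
is of class $C^\infty$, Lipschitzian, and strongly monotone.

We set $m=n-2$ and denote by $\varsigma_k$ the area of the unit sphere
of $\RR^{k+1}$. The constant in \eqref{e:intro} satisfies
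\begin{equation}\label{e:cn}
c_n=(m+1)\frac{\varsigma_{n-1}}{\varsigma_{n-2}}\leq\sqrt{2\pi n}
\quad\text{and}\quad\frac{c_n}{\sqrt{2\pi n}}\to1,
\end{equation}
by the log-convexity of $\Gamma$ and Stirling's formula. We give $O(n)$
the metric for which the entries of $U^*\dot U$ below the diagonal, in
any orthonormal basis, are orthonormal coordinates of a tangent vector
$\dot U$. Its volume is then $\varsigma_{n-1}\varsigma_{n-2}$ times that
of $O(m)$. We use the area formula \cite[Section~3.2]{Fede69} in the
following form. If $\Xi$ is a smooth map between Riemannian manifolds of
equal dimension which is injective on a Borel set $W$, then
$\int_{\Xi(W)}g=\int_W(g\circ\Xi)\,|\det d\Xi|$ for every Borel function
$g\geq0$.

Let $K$ be a nonempty closed convex cone in $\XX$. The inclusion
$-w^*\in N_Kw$ means that $w\in K$, that $w^*$ lies in the dual cone
$K^\oplus$, and that $\scal{w}{w^*}=0$. Set
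\begin{equation}
Z(M,K)=\bigl\{(w,w^*)\in\gra M\mid-w^*\in N_Kw\bigr\}.
\end{equation}
We denote by $S(M,K)$ the element of least norm of $Z(M,K)$. If this set
is empty, $S(M,K)$ is the point $\infty$ of the one-point
compactification of $\XX^2$.

\begin{lemma}\label{l:approx}
Let $M\colon\XX\to2^\XX$ be maximally monotone and let $K\subset\XX$ be
a nonempty closed convex cone. Then:
\begin{enumerate}
\item\label{l:ai} $S(M,K)$ is well defined.
\item\label{l:aii} If $M$ is regular, $Z(M,K)$ is a singleton.
\item\label{l:aiii} There is a sequence $(M_j)$ of regular operators,
independent of $K$, such that $S(M_j,K)\to S(M,K)$.
\item\label{l:aiv} $Q\mapsto S(M,Q(K))$ is a Borel map on the
orthogonal group of $\XX$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $T=(2\proj_K-\Id)\circ(2J_M-\Id)$, which is nonexpansive.

\ref{l:ai}: The map $(w,w^*)\mapsto w+w^*$ is a bijection from $Z(M,K)$
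onto the closed convex set $\Fix T$. It preserves norms because
$\scal{w}{w^*}=0$.

\ref{l:aii}: The first components of the elements of $Z(M,K)$ are the
fixed points of $\proj_K\circ(\Id-tM)$, which is a strict contraction
for small $t>0$.

\ref{l:aiii}: We use Browder's approximation \cite{Brow67}. Let
$0<t_j\uparrow1$ and define $M_j'$ by $2J_{M_j'}-\Id=t_j(2J_M-\Id)$. Any
difference $(w,w^*)$ of two points of $\gra M_j'$ satisfies
$\|w-w^*\|\leq t_j\|w+w^*\|$, and hence
$\scal{w}{w^*}\geq\alpha_j(\|w\|^2+\|w^*\|^2)$ for a constant
$\alpha_j>0$. Thus, $M_j'$ and its inverse are maximally and strongly
monotone, so $M_j'$ is everywhere defined and Lipschitzian.

Since $\proj_K$ is positively homogeneous, $S(M_j',K)$ corresponds as in
\ref{l:ai} to the fixed point $r_j$ of $t_jT$. Every cluster point of
$(r_j)$ lies in $\Fix T$. Hence, $\|r_j\|\to+\infty$ if
$\Fix T=\varnothing$. If $r\in\Fix T$, the monotonicity of $\Id-T$ gives
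$\scal{r_j}{r_j-r}\leq0$, so $\|r_j\|\leq\|r\|$. Then $(r_j)$ converges
to the element of least norm of $\Fix T$. In both cases,
$S(M_j',K)\to S(M,K)$.

Finally, mollifying $M_j'$ produces a regular operator $M_j$ with
$\sup\|M_j-M_j'\|\leq\varepsilon_j$, for any prescribed
$\varepsilon_j>0$. By strong monotonicity, the first components of
$S(M_j,K)$ and $S(M_j',K)$ are at most $\varepsilon_j/\alpha_j$ apart.
We can therefore choose $\varepsilon_j$ such that
$\|S(M_j,K)-S(M_j',K)\|\leq1/j$ for all $K$.

\ref{l:aiv}: If $M$ is regular, this map is continuous, since the
contraction in \ref{l:aii} depends continuously on $Q$ and has a uniform
constant. The general case follows from \ref{l:aiii}.
\end{proof}

Let $D$ be a real $2m\times2m$ matrix. We denote by $\Delta_{k,l}(D)$
the sum of its principal minors with $k$ indices in $\{1,\ldots,m\}$ and
$l$ indices in $\{m+1,\ldots,2m\}$, the empty minor being $1$. The
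averaging argument in \ref{l:miii} below is that of \cite{Marc22}.

\begin{lemma}\label{l:minor}
Suppose that $D$ is monotone. Then:
\begin{enumerate}
\item\label{l:mi} $\Delta_{k,l}(D)\geq0$ for all $k$ and $l$ in
$\{0,\ldots,m\}$.
\item\label{l:mii} For all real numbers $r_1,r_2,s_1,s_2$, with blocks
of size $m$,
\[
\det\bigl(\diag(r_1\Id,r_2\Id)+\diag(s_1\Id,s_2\Id)D\bigr)
=\sum_{k,l=0}^m\Delta_{k,l}(D)\,s_1^kr_1^{m-k}s_2^lr_2^{m-l}.
\]
\item\label{l:miii} Let $R$ be Haar distributed on $O(m)$ and set
$X_R\colon\RR^m\to\RR^{2m}\colon a\mapsto(a,Ra)$. Then
$\Ex\,|\det(X_R^*DX_R)|=\sum_{k=0}^m\binom{m}{k}^{-1}\Delta_{k,m-k}(D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:mi}: A monotone matrix has no negative eigenvalue, so its
determinant is nonnegative. Principal submatrices of $D$ are monotone.

\ref{l:mii}: Expand the determinant by multilinearity in the rows.

\ref{l:miii}: Since $X_R^*DX_R$ is monotone, the absolute value can be
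dropped. Let $I,J\subset\{1,\ldots,m\}$ have cardinalities $k$ and
$m-k$. The maximal minor of $X_R$ with rows $I\cup(m+J)$ is
$\pm\det R_{J,I^c}$. The product of two distinct such minors has mean
zero, as we see by changing the sign of one row or one column of $R$.
Moreover, $\sum_J(\det R_{J,I^c})^2=1$, and the terms of this sum have
the same law. Each of them therefore has mean $\binom{m}{k}^{-1}$. We
conclude with the Cauchy--Binet formula.
\end{proof}

Let $\PP$ be the real vector space spanned by the entire functions
$(\sin^k\cos^{m-k})_{0\leq k\leq m}$, and set
\begin{equation}
\TT=\bigl\{\beta\mapsto P_1(\beta)+\beta P_2(\beta)\mid
P_1,P_2\in\PP\bigr\}
\quad\text{and}\quad
\res\colon\TT\to\RR\colon\Phi\mapsto
\Res_{\beta=0}\frac{\Phi(\beta)}{\sin^n\beta}.
\end{equation}
Note that $\dim\TT=2n-2$. For $\kappa\in\RR$ and $0\leq k\leq m$, define
$h_k^\kappa\in\PP$ by
\begin{equation}
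h_k^\kappa(\psi)=\sin^k\psi\,(\cos\psi-\kappa\sin\psi)^{m-k}.
\end{equation}
The next lemma shows that $\res$ produces exactly the coefficients of
Lemma~\ref{l:minor}\ref{l:miii}, whatever the value of $\kappa$.

\begin{lemma}\label{l:res}
Let $\kappa\in\RR$, let $k,l\in\{0,\ldots,m\}$, let $\delta>0$, and set
$I_{k,l}^\kappa(\beta)=\int_0^\beta
h_k^\kappa(\psi)h_l^{-\kappa}(\beta-\psi)\,d\psi$. Then:
\begin{enumerate}
\item\label{l:ri} $\res$ vanishes on $\PP$.
\item\label{l:rii} $I_{k,l}^\kappa\in\TT$. Further,
$\res I_{k,l}^\kappa=\bigl((m+1)\binom{m}{k}\bigr)^{-1}$ if $k+l=m$, and
$\res I_{k,l}^\kappa=0$ otherwise.
\item\label{l:riii} There are $(\beta_i)_{1\leq i\leq2n-2}$ in
$\left]0,\delta\right]$ and $(\Phi_i)_{1\leq i\leq2n-2}$ in $\TT$ such
that $\Phi=\sum_i\Phi(\beta_i)\Phi_i$ for every $\Phi\in\TT$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:ri}: The function $\sin^k\cos^{m-k}/\sin^n$ is the derivative of
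the meromorphic function $-\cot^{m-k+1}/(m-k+1)$.

\ref{l:rii}: The space $\PP$ consists of the real trigonometric
polynomials with frequencies in $\{-m,-m+2,\ldots,m\}$. Convolving two
exponentials on $[0,\beta]$ therefore shows that
$I_{k,l}^\kappa\in\TT$. Now set
$g_\kappa(\psi)=\sin\psi/(\cos\psi-\kappa\sin\psi)$. Near $0$,
\[
g_\kappa'(\psi)=\frac{1}{(\cos\psi-\kappa\sin\psi)^2}
\quad\text{and}\quad
g_\kappa(\psi)+g_{-\kappa}(\chi)=
\frac{\sin(\psi+\chi)}{(\cos\psi-\kappa\sin\psi)(\cos\chi+\kappa\sin\chi)}.
\]
For small positive $\psi$ and $\chi$, the change of variables
$g_\kappa(\psi)=\alpha r$, $g_{-\kappa}(\chi)=(1-\alpha)r$ thus gives
\begin{equation}\label{e:cv}
\frac{h_k^\kappa(\psi)h_l^{-\kappa}(\chi)}{\sin^n(\psi+\chi)}\,
d\psi\,d\chi=\alpha^k(1-\alpha)^l\,r^{k+l-m-1}\,dr\,d\alpha.
\end{equation}
The holomorphic function
$r\mapsto\psi+\chi=g_\kappa^{-1}(\alpha r)+g_{-\kappa}^{-1}((1-\alpha)r)$
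equals $r+O(r^2)$, uniformly in $\alpha\in[0,1]$. It therefore has a
holomorphic inverse $r_\alpha$, depending continuously on $\alpha$, on a
fixed disc centered at $0$. Integrate \eqref{e:cv} over
$\{\beta_0\leq\psi+\chi\leq\beta\}$, where $0<\beta_0<\beta$ are small,
and differentiate with respect to $\beta$. This yields
\[
\frac{I_{k,l}^\kappa(\beta)}{\sin^n\beta}
=\int_0^1\alpha^k(1-\alpha)^l\,
r_\alpha(\beta)^{k+l-m-1}\,r_\alpha'(\beta)\,d\alpha,
\]
and this identity extends to a punctured disc. The residue at $0$ of
$r_\alpha^{k+l-m-1}r_\alpha'$ is $1$ if $k+l=m$, and $0$ otherwise. It
remains to recall that
\begin{equation}\label{e:beta}
\int_0^1\alpha^k(1-\alpha)^{m-k}\,d\alpha=\frac{1}{(m+1)\binom{m}{k}}.
\end{equation}

\ref{l:riii}: By analyticity, the evaluations at points of
$\left]0,\delta\right]$ span the dual of $\TT$. Extract a basis from
them and let $(\Phi_i)$ be the dual basis.
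\end{proof}

\section{The auxiliary cones}\label{sec:3}

In this section, $e$ and $f$ are fixed unit vectors. Let $\OO$ be the
open set of points $p=(x,y,u,v)\in\GG^4$ such that each of the pairs
$(x,u)$ and $(y,v)$ is linearly independent. Every $p\in\OO$ can be
written uniquely as
\begin{equation}\label{e:gs}
x=\rho_1e_1,\quad u=\xi_1e_1+\eta_1e_2,\quad
y=\rho_2f_1,\quad v=\xi_2f_1+\eta_2f_2,
\end{equation}
where $(e_1,e_2)$ and $(f_1,f_2)$ are orthonormal pairs, $\rho_i>0$, and
$\eta_i>0$. All these quantities are smooth functions of $p$. The angles
$\omega_1=\angle(x,u)$ and $\omega_2=\angle(y,v)$ lie in
$\left]0,\pi\right[$ and satisfy $\cot\omega_i=\xi_i/\eta_i$. We set
\begin{gather}
\mathsf{e}_p(\psi)=e_1\cos\psi+e_2\sin\psi,\qquad
\mathsf{f}_p(\chi)=f_1\cos\chi+f_2\sin\chi,\\
\OO_\delta=\{p\in\OO\mid\omega_1>\delta,\ \omega_2>\delta\},\qquad
\QQ=\{p\in\OO\mid\rho_1=\rho_2,\ \xi_1=-\xi_2,\ \eta_1=\eta_2\}.
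\end{gather}
On $\QQ$, we have $\omega_1+\omega_2=\pi$. Since
$-(u,v)\in N_{\gra U}(x,y)$ means that $y=Ux$ and $v=-Uu$, every
$p\in\OO$ satisfies
\begin{equation}\label{e:true}
-(u,v)\in N_{\gra U}(x,y)\quad\Leftrightarrow\quad
p\in\QQ,\;\;Ue_1=f_1,\;\text{ and }\;Ue_2=-f_2.
\end{equation}
Here is the counterpart of \eqref{e:true} for the auxiliary cones.

\begin{proposition}\label{p:cone}
Let $\beta\in\left]0,\pi/2\right]$ and $p\in\OO$, and consider the
following properties:
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{p:a} $-(u,v)\in N_{K_\beta(e,f)}(x,y)$.
\item\label{p:b} $\rho_1=\rho_2$, $\xi_1=-\xi_2$, and
$(e,f)=(\mathsf{e}_p(\psi),\mathsf{f}_p(\chi))$ for some
$\psi\in[0,\omega_1]$ and $\chi\in[0,\omega_2]$ such that
$\psi+\chi=\beta$, with $\psi=0$ if $\eta_1<\eta_2$, and $\chi=0$ if
$\eta_2<\eta_1$.
\end{enumerate}
Then \ref{p:b} implies \ref{p:a}. The converse holds if
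$p\in\OO_\beta\cup\QQ$.
\end{proposition}
\begin{proof}
Let $x'$ and $u'$ be the projections of $x$ and $u$ onto $\{e\}^\bot$,
and let $y'$ and $v'$ be those of $y$ and $v$ onto $\{f\}^\bot$. Define
$s,t,s^*,t^*$ by
\begin{align*}
s\sin\beta&=\scal{y}{f}-\scal{x}{e}\cos\beta,&
s^*\sin\beta&=\scal{v}{f}+\scal{u}{e}\cos\beta,\\
t\sin\beta&=\scal{x}{e}-\scal{y}{f}\cos\beta,&
t^*\sin\beta&=\scal{u}{e}+\scal{v}{f}\cos\beta.
\end{align*}
These formulas are symmetric under the exchange of $(x,u,e,s,s^*)$ with
$(y,v,f,t,t^*)$. They imply that
\begin{gather}
\scal{x}{e}\sin\beta=t+s\cos\beta,\qquad
\scal{u}{e}\sin\beta=t^*-s^*\cos\beta,\label{e:inv}\\
\|x\|^2-\|y\|^2=(\|x'\|^2-s^2)-(\|y'\|^2-t^2),\label{e:lor}\\
\scal{x}{u}+\scal{y}{v}=\scal{x'}{u'}+ss^*+\scal{y'}{v'}+tt^*.
\label{e:pair}
\end{gather}
In these coordinates, $K_\beta(e,f)$ is the product of the Lorentz cones
$\{\|x'\|\leq s\}$ and $\{\|y'\|\leq t\}$, which are self-dual. By
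\eqref{e:pair}, \ref{p:a} is therefore equivalent to
\begin{equation}\label{e:comp}
\|x'\|\leq s,\quad\|u'\|\leq s^*,\quad\scal{x'}{u'}+ss^*=0,
\end{equation}
together with the symmetric conditions on $(y',v',t,t^*)$.

\ref{p:b}$\Rightarrow$\ref{p:a}: Set $\zeta=\max\{\eta_1,\eta_2\}$ and
$d=e_1\sin\psi-e_2\cos\psi$. Then
$\scal{u}{e}=\xi_1\cos\psi+\zeta\sin\psi$ and
$\scal{v}{f}=-\xi_1\cos\chi+\zeta\sin\chi$. Since $\chi=\beta-\psi$, we
obtain $s=\rho_1\sin\psi$ and $s^*=\zeta\cos\psi-\xi_1\sin\psi$.
Further, $x'=sd$ and $u'=-\sigma d$, where
\begin{equation}\label{e:sig}
\sigma=\eta_1\cos\psi-\xi_1\sin\psi=\|u\|\sin(\omega_1-\psi).
\end{equation}
Thus, $\sigma\geq0$, $s^*-\sigma=(\zeta-\eta_1)\cos\psi\geq0$, and
$s(s^*-\sigma)=0$. This gives \eqref{e:comp}, and the remaining
conditions follow by symmetry.

\ref{p:a}$\Rightarrow$\ref{p:b}: We first show that $\|x'\|=s$. Assume
that $\|x'\|<s$. Then \eqref{e:comp} forces $s^*=0$ and $u'=0$, so
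$u=(t^*/\sin\beta)e$ with $t^*>0$. In turn, $\|y'\|=t$, and
\eqref{e:lor} shows that $p\notin\QQ$. Moreover, \eqref{e:inv} gives
$\scal{x}{e}\sin\beta\geq\|x'\|\cos\beta$. Hence,
$\omega_1=\angle(x,e)\leq\beta$ and $p\notin\OO_\beta$, a contradiction.
Thus, $\|x'\|=s$ and, by symmetry, $\|y'\|=t$.

Since $x\neq0$, we have $(s,t)\neq(0,0)$. We can therefore write
$s=\rho\sin\psi$ and $t=\rho\sin\chi$, where $\rho>0$, $\psi\geq0$,
$\chi\geq0$, and $\psi+\chi=\beta$. By \eqref{e:comp}, there are a unit
vector $d\perp e$ and $\sigma\in[0,s^*]$ such that $x'=sd$ and
$u'=-\sigma d$, with $\sigma=s^*$ if $\psi>0$. It follows from
\eqref{e:inv} that $\rho_1=\rho$ and $e_1=e\cos\psi+d\sin\psi$, and that
$u=\xi_1e_1+\eta(e\sin\psi-d\cos\psi)$, where
\[
\xi_1=\frac{t^*\cos\psi-s^*\cos\chi}{\sin\beta},\qquad
\eta=\zeta-(s^*-\sigma),\qquad
\zeta=\frac{t^*\sin\psi+s^*\sin\chi}{\sin\beta}.
\]
Now, $\eta=\zeta\geq0$ if $\psi>0$, and $\eta=\sigma\geq0$ if $\psi=0$.
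As $p\in\OO$, we deduce that $\eta_1=\eta$ and
$e_2=e\sin\psi-d\cos\psi$. Hence, $e=\mathsf{e}_p(\psi)$ and
\eqref{e:sig} holds, which gives $\psi\leq\omega_1$. By symmetry,
$f=\mathsf{f}_p(\chi)$, $\chi\leq\omega_2$, $\rho_2=\rho$,
$\xi_2=-\xi_1$, and $\eta_2\leq\zeta$. If $\eta_1<\eta_2$, then
$\eta_1<\zeta$ and thus $\psi=0$. The case $\eta_2<\eta_1$ is symmetric.
\end{proof}

\begin{corollary}\label{c:res}
Let $\beta\in\left]0,\pi/2\right]$ and $p\in\OO_\beta$. Then
$-(u,v)\in N_{K_\beta(e,f)}(x,y)$ if and only if there are
$\mu_1,\mu_2\geq0$ and $\tau_1,\tau_2>0$ such that $x+\mu_1u=\tau_1e$,
$y+\mu_2v=\tau_2f$, and
\begin{equation}\label{e:four}
\|x\|=\|y\|,\quad\scal{x}{u}+\scal{y}{v}=0,\quad
\angle(x,e)+\angle(y,f)=\beta,\quad\|u\|=\|v\|,
\end{equation}
where the last condition is relaxed to $\|u\|\leq\|v\|$ if $\mu_1=0$,
and to $\|u\|\geq\|v\|$ if $\mu_2=0$. In this case, $u\in Ax$ and
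$v\in By$ imply \eqref{e:dec}.
\end{corollary}
\begin{proof}
The vectors $\mathsf{e}_p(\psi)$ with $\psi\in\left[0,\omega_1\right[$
are the normalizations of the vectors $x+\mu_1u$ with $\mu_1\geq0$, and
$\psi=0$ corresponds to $\mu_1=0$. The same holds for $\mathsf{f}_p$.
Now apply Proposition~\ref{p:cone}.
\end{proof}

\section{The laws of the solutions for regular operators}\label{sec:4}

In this section, $M\colon\GG^2\to\GG^2\colon(x,y)\mapsto(u,v)$ is
regular, $S_U=S(M,\gra U)$, and $S_\beta=S(M,K_\beta(e,f))$. We consider
the following relatively closed subsets of $\OO$:
\begin{equation}
\NN'=\{p\in\OO\cap\gra M\mid\rho_1=\rho_2,\ \xi_1=-\xi_2\}
\quad\text{and}\quad\NN=\QQ\cap\gra M.
\end{equation}
For $p\in\OO$, let $V_1$ and $V_2$ be linear isometries from $\RR^m$
onto $\{e_1,e_2\}^\bot$ and $\{f_1,f_2\}^\bot$. Locally, they can be
chosen smoothly in $p$. A dot denotes the derivative along a tangent
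vector $\dot p$. We define linear functions $\theta_i\in\RR$,
$a_i\in\RR^m$, and $b_i\in\RR^m$ of $\dot p$ by
\begin{equation}\label{e:frame}
\begin{aligned}
\dot e_1&=\theta_1e_2+V_1a_1,&\qquad\dot e_2&=-\theta_1e_1+V_1a_2,\\
\dot f_1&=\theta_2f_2+V_2b_1,&\dot f_2&=-\theta_2f_1+V_2b_2,
\end{aligned}
\end{equation}
and we set $\theta=\theta_1+\theta_2$ and $\kappa=\cot\omega_1$.

\begin{proposition}\label{p:man}
The sets $\NN'$ and $\NN$ are smooth submanifolds, possibly empty, of
dimensions $2n-2$ and $2n-3$. Moreover, for every $p\in\NN$:
\begin{enumerate}
\item\label{p:mi} $\dot p\mapsto(\theta,a_1,b_1)$ is an isomorphism
from $T_p\NN$ onto $\RR\times\RR^m\times\RR^m$.
\item\label{p:mii} There is a unique matrix $D(p)$ such that
$(a_2+\kappa a_1,b_2-\kappa b_1)=D(p)(a_1,b_1)$ for all
$\dot p\in T_p\NN$ with $\theta=0$. This matrix is monotone.
\end{enumerate}
\end{proposition}
\begin{proof}
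Let $p\in\NN'$, and let $T'$ be the space of vectors tangent to $\gra M$
at $p$ such that $\dot\rho_1=\dot\rho_2$ and $\dot\xi_1=-\dot\xi_2$. By
\eqref{e:gs} and \eqref{e:frame},
\begin{align*}
\dot x&=\dot\rho_1e_1+\rho_1\theta_1e_2+\rho_1V_1a_1,\\
\dot u&=(\dot\xi_1-\eta_1\theta_1)e_1+(\dot\eta_1+\xi_1\theta_1)e_2
+\eta_1V_1(a_2+a_1\cot\omega_1),
\end{align*}
and likewise for $\dot y$ and $\dot v$. Hence, on $T'$,
\begin{align}
\scal{\dot x}{\dot u}+\scal{\dot y}{\dot v}
={}&\sum_{i=1}^2\theta_i(\rho_1\dot\eta_i-\dot\rho_1\eta_i)
+\rho_1\xi_1(\theta_1^2-\theta_2^2)\nonumber\\
&+\rho_1\eta_1\scal{a_1}{a_2+a_1\cot\omega_1}
+\rho_1\eta_2\scal{b_1}{b_2+b_1\cot\omega_2}.\label{e:q}
\end{align}
Since $M$ is strongly monotone, \eqref{e:q} is strictly positive when
$\dot p\neq0$. It vanishes when $(\theta_1,\theta_2,a_1,b_1)=0$, so
$\dim T'\leq2n-2$. The two equations that define $\NN'$ in the
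$2n$-dimensional manifold $\OO\cap\gra M$ therefore have independent
differentials. This proves the claim on $\NN'$.

Now let $p\in\NN$, and let $T$ be the subspace of $T'$ on which
$\dot\eta_1=\dot\eta_2$. If $\dot p\in T$ and $\theta=0$, the first line
of the right-hand side of \eqref{e:q} vanishes, and there remains
\begin{equation}\label{e:q2}
\rho_1\eta_1\bigl(\scal{a_1}{a_2+\kappa a_1}
+\scal{b_1}{b_2-\kappa b_1}\bigr).
\end{equation}
Thus, $(\theta,a_1,b_1)$ is injective on $T$ and $\dim T\leq2n-3$. As
before, $\NN$ is a submanifold of dimension $2n-3$ with tangent space
$T$, and \ref{p:mi} follows. In turn, $D(p)$ is well defined. It is
monotone because \eqref{e:q2} is nonnegative.
\end{proof}

Let $\lambda$ be the volume measure of the Riemannian metric
$\theta^2+\|a_1\|^2+\|b_1\|^2$ on $\NN$, and write
$\Delta_{k,l}=\Delta_{k,l}(D(p))$. Another choice of $V_1$ and $V_2$
leaves the metric unchanged and conjugates $D(p)$ by an element of
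$O(m)\times O(m)$. By Lemma~\ref{l:minor}\ref{l:mi}--\ref{l:mii}, the
functions $\Delta_{k,l}$ are therefore well defined, continuous, and
nonnegative on $\NN$.

\begin{proposition}\label{p:law}
Let $\varphi\colon\GG^4\to\RR$ be a bounded Borel function that vanishes
outside $\OO$. Then:
\begin{enumerate}
\item\label{p:li}
$\displaystyle\Ex\,\varphi(S_U)
=\frac{1}{\varsigma_{n-1}\varsigma_{n-2}}\int_{\NN}\varphi
\sum_{k=0}^m\binom{m}{k}^{-1}\Delta_{k,m-k}\,d\lambda$.
\item\label{p:lii} Let $\beta\in\left]0,\pi/2\right]$ and set
$\Lambda_\beta(p)=\{\psi\in[0,\beta]\mid\psi\leq\omega_1,\
\beta-\psi\leq\omega_2\}$. Then
\[
\Ex\,(1_\QQ\varphi)(S_\beta)=\frac{1}{\varsigma_{n-1}^2}
\int_{\NN}\varphi\sum_{k,l=0}^m\Delta_{k,l}
\biggl(\int_{\Lambda_\beta(p)}h_k^\kappa(\psi)
h_l^{-\kappa}(\beta-\psi)\,d\psi\biggr)d\lambda.
\]
\item\label{p:liii} Let $\delta\in\left]0,\pi/2\right[$ and suppose that
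$\varphi$ vanishes outside $\OO_\delta$. Then
$\beta\mapsto\Ex\,(1_{\OO\smallsetminus\QQ}\,\varphi)(S_\beta)$
coincides on $\left]0,\delta\right]$ with an element of $\PP$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{l:approx}\ref{l:aii}, each cone has exactly one solution.
This makes the parametrizations below injective.

\ref{p:li}: By \eqref{e:true}, $S_U$ lies in $\NN$ whenever it lies in
$\OO$. The matrices $U$ for which $S_U$ is a given point $p\in\NN$ are
\[
\Xi(p,R)=f_1e_1^*-f_2e_2^*+V_2RV_1^*,\quad\text{where}\quad R\in O(m).
\]
After a countable partition of $\NN$, we may assume that $V_1$ and $V_2$
are smooth. We express $\Omega=U^*\dot U$ in the orthonormal basis given
by $e_1$, $e_2$, and $V_1$. A variation of $R$ alone gives
$\Omega=V_1R^*\dot RV_1^*$, so it affects only the last $m\times m$
block, and does so isometrically. Hence, $|\det d\Xi|$ is the absolute
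value of the determinant of the other $2n-3$ coordinates of $\Omega$ as
functions of $\dot p$. Differentiating $Ue_1=f_1$ and $Ue_2=-f_2$ gives
$\Omega e_1=U^*\dot f_1-\dot e_1$ and
$\Omega e_2=-U^*\dot f_2-\dot e_2$. These coordinates are therefore
\[
\scal{\Omega e_1}{e_2}=-\theta,\qquad
V_1^*\Omega e_1=R^*b_1-a_1,\qquad
V_1^*\Omega e_2=-(a_2+R^*b_2).
\]
Because the first one is $-\theta$, the determinant can be computed on
$\{\theta=0\}$. There, Proposition~\ref{p:man}\ref{p:mii} gives
$a_2+R^*b_2=X_R^*D(p)(a_1,b_1)+\kappa(R^*b_1-a_1)$. The substitution
$(a_1,b_1)\mapsto(a_1,R^*b_1-a_1)$ preserves volume, and
$R^*b_1-a_1=0$ means that $(a_1,b_1)=X_Ra_1$. Thus,
$|\det d\Xi|=|\det(X_R^*D(p)X_R)|$. The claim follows from the area
formula and Lemma~\ref{l:minor}\ref{l:miii}.

\ref{p:lii}: By Proposition~\ref{p:cone}, the map
$(p,\psi)\mapsto(\mathsf{e}_p(\psi),\mathsf{f}_p(\chi))$, where
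$\chi=\beta-\psi$, sends
$\{(p,\psi)\mid p\in\NN,\ \psi\in\Lambda_\beta(p)\}$ bijectively onto
the set of pairs $(e,f)$ for which $S_\beta\in\QQ$, and then
$S_\beta=p$. By \eqref{e:frame}, its differential has orthonormal
coordinates
\[
\theta_1+\dot\psi,\qquad\theta_2-\dot\psi,\qquad
a_1\cos\psi+a_2\sin\psi,\qquad b_1\cos\chi+b_2\sin\chi.
\]
Adding the first coordinate to the second turns the latter into
$\theta$. Then $\dot\psi$ appears only in the first coordinate. Up to
its sign, the determinant is thus that of the last two coordinates on
$\{\theta=0\}$, namely,
\[
\det\Bigl(\diag\bigl((\cos\psi-\kappa\sin\psi)\Id,
(\cos\chi+\kappa\sin\chi)\Id\bigr)
+\diag(\sin\psi\,\Id,\sin\chi\,\Id)D(p)\Bigr).
\]
By Lemma~\ref{l:minor}\ref{l:mii}, this equals
$\sum_{k,l}\Delta_{k,l}h_k^\kappa(\psi)h_l^{-\kappa}(\chi)$. Every term
is nonnegative for $\psi\in\Lambda_\beta(p)$, because
\begin{equation}\label{e:pos}
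\cos\psi-\kappa\sin\psi=\frac{\sin(\omega_1-\psi)}{\sin\omega_1}
\quad\text{and}\quad
\cos\chi+\kappa\sin\chi=\frac{\sin(\omega_2-\chi)}{\sin\omega_2}.
\end{equation}
We conclude with the area formula.

\ref{p:liii}: Let $\beta\in\left]0,\delta\right]$. By
Proposition~\ref{p:cone}, if $S_\beta\in\OO_\delta\smallsetminus\QQ$,
then $S_\beta\in\NN'$ and $\eta_1\neq\eta_2$. By symmetry, it suffices
to treat the open subset
$\NN_1=\{p\in\NN'\cap\OO_\delta\mid\eta_1<\eta_2\}$ of $\NN'$, which does
not depend on $\beta$. We give it the metric induced by $\GG^4$. The map
$p\mapsto(e_1,\mathsf{f}_p(\beta))$ sends $\NN_1$ bijectively onto the
set of pairs $(e,f)$ for which $S_\beta\in\NN_1$. Its differential has
orthonormal coordinates
$(\theta_1,\theta_2,a_1,b_1\cos\beta+b_2\sin\beta)$. For fixed $p$, the
determinant is therefore a homogeneous polynomial of degree $m$ in
$(\cos\beta,\sin\beta)$, that is, an element of $\PP$.

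On the kernel of this differential, \eqref{e:q} reduces to
$\rho_1\eta_2(\cot\omega_2-\cot\beta)\|b_1\|^2$, which is nonpositive
since $\omega_2>\beta$. The kernel is thus trivial. Hence, the
determinant has a constant sign for $\beta\in\left]0,\delta\right]$, and
its absolute value also coincides there with an element of $\PP$. Since
$\PP$ is finite-dimensional, this property is preserved by integration
against $\varphi$ over $\NN_1$.
\end{proof}

\section{The residue formula}\label{sec:5}

We now remove all regularity assumptions and allow for additional
variables. Let $\KK$ be a Euclidean space, possibly $\{0\}$. A pair
$((x,y,q),(u,v,q^*))$ of points of $\GG^2\times\KK$ is identified with
$(p,(q,q^*))\in\GG^4\times\KK^2$. On $(\GG^4\times\KK^2)\cup\{\infty\}$,
we define $\varpi=\sin\omega_1$ if $p\in\OO$, and $\varpi=0$ at all
other points.

\begin{theorem}\label{t:1}
Let $M$ be a maximally monotone operator on $\GG^2\times\KK$, let $C$ be
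a nonempty closed convex cone in $\KK$, and set
\[
S_U=S(M,\gra U\times C)\quad\text{and}\quad
S_\beta=S\bigl(M,K_\beta(e,f)\times C\bigr).
\]
Let $\delta\in\left]0,\pi/2\right[$ and let $\varphi$ be a bounded Borel
function on $(\GG^4\times\KK^2)\cup\{\infty\}$. Then:
\begin{enumerate}
\item\label{t:i} Suppose that $\varphi$ vanishes outside
$\OO_\delta\times\KK^2$. Then $\beta\mapsto\Ex\,\varphi(S_\beta)$
coincides on $\left]0,\delta\right]$ with a function $\Phi\in\TT$, and
\begin{equation}\label{e:main}
\Ex\,\varphi(S_U)=c_n\Res_{\beta=0}\frac{\Phi(\beta)}{\sin^n\beta}.
\end{equation}
\item\label{t:ii} There are $(\beta_i)_{1\leq i\leq2n-2}$ in
$\left]0,\delta\right]$ and $(w_i)_{1\leq i\leq2n-2}$ in $\RR$,
depending only on $n$ and $\delta$, such that
$\Ex\,\varphi(S_U)=\sum_iw_i\,\Ex\,\varphi(S_{\beta_i})$ under the
assumption of \ref{t:i}.
\item\label{t:iii} Suppose that $\varphi\geq0$. Then
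$\Ex\,(\varpi\varphi)(S_U)\leq c_n\,\Ex\,\varphi(S_{\pi/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $(\beta_i)$ and $(\Phi_i)$ from Lemma~\ref{l:res}\ref{l:riii} and
set $w_i=c_n\res\Phi_i$. Then \ref{t:i} is equivalent to the identities
\begin{equation}\label{e:lin}
\Ex\,\varphi(S_\beta)=\sum_i\Phi_i(\beta)\,\Ex\,\varphi(S_{\beta_i})
\;\;(0<\beta\leq\delta)
\quad\text{and}\quad
\Ex\,\varphi(S_U)=\sum_iw_i\,\Ex\,\varphi(S_{\beta_i}).
\end{equation}
In particular, it implies \ref{t:ii}. We make three reductions.

First, we may assume that $C=\KK$. Indeed, the operator
\[
\widetilde M\colon(x,y,q,q^*)\mapsto
\bigl(M(x,y,q)-(0,0,q^*)\bigr)\times\bigl(q+N_{C^\oplus}q^*\bigr)
\]
is the sum of $M\times N_{C^\oplus}$ and a skew linear operator, so it
is maximally monotone on $\GG^2\times\KK^2$. We have
$(u,v,0,0)\in\widetilde M(x,y,q,q^*)$ if and only if
$(u,v,q^*)\in M(x,y,q)$ and $-q^*\in N_Cq$. For every nonempty closed
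convex cone $K\subset\GG^2$, this identifies $Z(M,K\times C)$ with
$Z(\widetilde M,K\times\KK^2)$ and preserves norms.

Second, \eqref{e:lin} and \ref{t:iii} are linear relations between
finitely many finite Borel measures on the open sets
$\OO_\delta\times\KK^2$ and $\OO\times\KK^2$, respectively. It therefore
suffices to prove them when $\varphi$ is continuous with compact support
in the relevant set. Then $\varphi$ and $\varpi\varphi$ are continuous
on the one-point compactification. Since the coefficients in these
relations do not depend on $M$, Lemma~\ref{l:approx}\ref{l:aiii} and
dominated convergence allow us to assume that $M$ is regular.

Third, we may assume that $\KK=\{0\}$. Indeed, for every $(x,y)$, there
is a unique $q(x,y)$ at which the last component of $M(x,y,\cdot)$
vanishes. The map $q$ is Lipschitzian by strong monotonicity, and smooth
by the implicit function theorem. The first two components of
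$M(x,y,q(x,y))$ thus define a regular operator on $\GG^2$, which has the
same solutions $p$. We replace $\varphi$ by
$p\mapsto\varphi(p,(q(x,y),0))$, which is again continuous with compact
support in $\OO_\delta$ or $\OO$. We are now in the setting of
Section~\ref{sec:4}.

\ref{t:i}: If $p\in\NN\cap\OO_\delta$ and $\beta\leq\delta$, then
$\Lambda_\beta(p)=[0,\beta]$. By
Proposition~\ref{p:law}\ref{p:lii}--\ref{p:liii}, there is $P\in\PP$
such that $\Ex\,\varphi(S_\beta)=\Phi(\beta)$ on
$\left]0,\delta\right]$, where
\[
\Phi=P+\frac{1}{\varsigma_{n-1}^2}\int_{\NN}\varphi
\sum_{k,l=0}^m\Delta_{k,l}\,I_{k,l}^\kappa\,d\lambda.
\]
The integrand is a continuous $\TT$-valued function with compact
support. Hence, $\Phi\in\TT$, and
Lemma~\ref{l:res}\ref{l:ri}--\ref{l:rii} gives
\[
\res\Phi=\frac{1}{(m+1)\varsigma_{n-1}^2}\int_{\NN}\varphi
\sum_{k=0}^m\binom{m}{k}^{-1}\Delta_{k,m-k}\,d\lambda.
\]
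In view of Proposition~\ref{p:law}\ref{p:li} and \eqref{e:cn}, this is
\eqref{e:main}.

\ref{t:iii}: Let $p\in\NN$, write $\chi=\pi/2-\psi$, and set
$\alpha(\psi)=\sin\psi\,(\cos\chi+\kappa\sin\chi)$. Then
$1-\alpha(\psi)=\sin\chi\,(\cos\psi-\kappa\sin\psi)$, and therefore
\[
h_k^\kappa(\psi)h_{m-k}^{-\kappa}(\chi)
=\alpha(\psi)^k\bigl(1-\alpha(\psi)\bigr)^{m-k}.
\]
By \eqref{e:pos}, $\alpha$ maps the interval $\Lambda_{\pi/2}(p)$ into
$[0,1]$. At the left endpoint, $\psi=0$ or $\chi=\omega_2$, so
$\alpha=0$. At the right endpoint, $\chi=0$ or $\psi=\omega_1$, so
$\alpha=1$. Moreover,
$|\alpha'(\psi)|=|\sin2\psi+\kappa\cos2\psi|\leq\sqrt{1+\kappa^2}
=1/\varpi$. Hence, \eqref{e:beta} yields
\[
\int_{\Lambda_{\pi/2}(p)}h_k^\kappa(\psi)h_{m-k}^{-\kappa}(\chi)\,d\psi
\geq\frac{\varpi}{(m+1)\binom{m}{k}}.
\]
Insert this bound into Proposition~\ref{p:law}\ref{p:lii} and discard
the terms with $k+l\neq m$, which are nonnegative. Comparing the result
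with Proposition~\ref{p:law}\ref{p:li}, applied to $\varpi\varphi$,
gives the claim.
\end{proof}

Taking $\KK=\{0\}$, $M=A\times B$, and $\varphi=1_W$ gives
\eqref{e:intro}. It also gives \eqref{e:intro2}, since
$\varpi>\sin\delta$ on $\QQ\cap\OO_\delta$. Next, we show that the
constant in \ref{t:iii} is asymptotically optimal, already for quadratic
programs.

\begin{proposition}\label{p:sharp}
Let $c_n^*$ be the least constant that can replace $c_n$ in
Theorem~\ref{t:1}\ref{t:iii} when $\KK=\{0\}$ and $M=A\times B$, where
$A$ and $B$ range over the gradients of strongly convex quadratic
functions. Then $c_n^*/\sqrt{2\pi n}\to1$.
\end{proposition}
\begin{proof}
Let $(\epsilon_i)$ be the canonical basis of $\GG$, let
$k=\lfloor m/2\rfloor$, and let $t>1$. Set
$Ax=\epsilon_2+D_1(x-\epsilon_1)$ and $By=\epsilon_2+D_2(y-\epsilon_1)$,
where $D_1$ and $D_2$ are diagonal with first two entries equal to $1$.
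Among the other entries, $k$ in $D_1$ and $m-k$ in $D_2$ are equal to
$t$, and the rest are equal to $1/t$. The point
$p=(\epsilon_1,\epsilon_1,\epsilon_2,\epsilon_2)$ lies in $\NN$. At this
point, $\kappa=0$, $\varpi=1$, and $D(p)$ is the diagonal matrix formed
by these $2m$ entries. As $t\to+\infty$, it follows that
$t^{-m}\Delta_{k,m-k}\to1$, while $t^{-m}\Delta_{k',l'}\to0$ for all
other indices.

The densities in Proposition~\ref{p:law}\ref{p:li}--\ref{p:lii} are
continuous on $\NN$, so $c_n^*$ is at least their ratio at $p$. Letting
$t\to+\infty$ and using \eqref{e:beta} with $\alpha=\sin^2\psi$, we get
\[
c_n\geq c_n^*\geq c_n\,
\frac{\int_0^{\pi/2}\sin^{2k}\psi\,\cos^{2(m-k)}\psi\,\sin2\psi\,d\psi}
{\int_0^{\pi/2}\sin^{2k}\psi\,\cos^{2(m-k)}\psi\,d\psi}.
\]
The weight $\sin^{2k}\cos^{2(m-k)}$ concentrates at $\pi/4$ as
$n\to+\infty$. The quotient thus tends to $1$, and \eqref{e:cn}
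completes the proof.
\end{proof}

The comparison can be turned into a coupling, in which the true solution
is itself an auxiliary solution.

\begin{corollary}\label{c:coup}
In the setting of Theorem~\ref{t:1}, there are random unit vectors
$\widehat e$ and $\widehat f$, defined on an extension of the
probability space of $U$, with the following properties:
\begin{enumerate}
\item\label{c:ci}
$\Ex\bigl(\varpi(S_U)1_W(\widehat e,\widehat f)\bigr)
\leq\sqrt{2\pi n}\;\Pb\bigl((e,f)\in W\bigr)$ for every Borel set
$W\subset\Sph\times\Sph$.
\item\label{c:cii} Almost surely on $\{\varpi(S_U)>0\}$, we have
$S_U=S(M,K_{\pi/2}(\widehat e,\widehat f)\times C)$, the vector
$\widehat e$ is a nonnegative combination of $x$ and $u$, and
$\widehat f$ is a nonnegative combination of $y$ and $v$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\Pi(s,\cdot)$ be a regular conditional law of $(e,f)$ given
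$S_{\pi/2}=s$. Given $U$, draw $(\widehat e,\widehat f)$ from
$\Pi(S_U,\cdot)$.

\ref{c:ci}: Apply Theorem~\ref{t:1}\ref{t:iii} to $\varphi=\Pi(\cdot,W)$.

\ref{c:cii}: For almost every value $s$ of $S_{\pi/2}$, the measure
$\Pi(s,\cdot)$ is carried by the pairs whose auxiliary solution is $s$.
By Theorem~\ref{t:1}\ref{t:iii}, the same holds for almost every value
$s$ of $S_U$ with $\varpi(s)>0$. The remaining claims follow from
Proposition~\ref{p:cone}, since $p\in\QQ$ by \eqref{e:true}.
\end{proof}

\begin{remark}\label{r:gen}
The restriction to $\OO$ is generically harmless. Suppose that $C=\KK$,
fix $U$, and set $V=\gra U\times\KK$ and $Y=V\times V^\bot$. If $\gra M$
is translated by $t_1+t_2$, where $t_1\in Y$ and $t_2\in Y^\bot$, the
solution set becomes $t_1+(Y\cap(t_2+\gra M))$. Up to an isometry, the
set $Y\cap(t_2+\gra M)$ is a value of the partial inverse of $M$ with
respect to $V^\bot$. A monotone operator on a Euclidean space is at most
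single-valued almost everywhere \cite{Albe99}, so this set has at most
one point for almost every $t_2$. For almost every $t_1$, the translated
point then satisfies $p\in\OO$. By Fubini's theorem, for almost every
translation of $\gra M$, we have
$S_U\in(\OO\times\KK^2)\cup\{\infty\}$ almost surely. In that case,
Theorem~\ref{t:1}\ref{t:i} determines the entire law of $S_U$ as
$\delta\downarrow0$.
\end{remark}

\begin{remark}\label{r:many}
Since $C$ is arbitrary, Theorem~\ref{t:1} can be iterated. If the cone
is a product of graphs of independent Haar matrices, each of size at
least $3$, we replace them one at a time, conditionally on the others.
The angle restrictions then apply to each factor. The weights in
\ref{t:ii} multiply, and so do the sines and the constants in
\ref{t:iii}.
\end{remark}

The next example provides a check of the constant in \eqref{e:main}.

\begin{example}
Let $n=3$, $\KK=\{0\}$, and $M=\Id-(z_1,z_2)$, where
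$z_1,z_2\in\Sph$. Then $\Pb(S_U\in\QQ)=1$ and
$\Pb(S_\beta\in\QQ)=(\pi+2\beta)(\sin\beta)/8$. The functional $\res$
takes the value $1/4$ at the latter function, and $c_3=4$.
\end{example}
\begin{proof}
For $S_U$, we have $x=(z_1+U^*z_2)/2$ and $u=(U^*z_2-z_1)/2$, which
gives the first claim. On $\NN$, we have $\kappa=0$, $\rho_1=\cos t$,
and $\eta_1=\sin t$ for some $t\in\left]0,\pi/2\right[$. The vectors
$e_1$ and $f_1$ range over the circles at angle $t$ from $z_1$ and
$z_2$. Hence, $\theta=2\dot t$, $D(p)=(\cot t)\Id$, and the image of
$\lambda$ under $t$ is $8\pi^2\sin^2t\,dt$. By
Proposition~\ref{p:law}\ref{p:lii},
\[
\Pb(S_\beta\in\QQ)=\frac12\int_0^{\pi/2}\!\!\int_0^\beta
\sin(t+\psi)\sin(t+\beta-\psi)\,d\psi\,dt
=\frac{(\pi+2\beta)\sin\beta}{8}.\qedhere
\]
\end{proof}

\section{Application to compositions}\label{sec:6}

We return to the family \eqref{e:coc}. The following result includes the
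standard composition, even when it is not maximally monotone.

\begin{corollary}\label{c:comp}
Let $A\colon\HH\to2^\HH$ and $B\colon\GG\to2^\GG$ be maximally monotone,
let $L\colon\HH\to\GG$ be linear, and let $\gamma\geq0$. If $\gamma>0$,
suppose that $\|L\|\leq1$. Set $\KK=C=\HH$ and define $M$ by
\begin{equation}\label{e:M}
(u,v,q^*)\in M(x,y,q)\quad\Leftrightarrow\quad
x=Lq+\gamma\Psi u,\;\;v\in By,\;\text{ and }\;q^*+L^*u\in Aq.
\end{equation}
Then Theorem~\ref{t:1} and Corollary~\ref{c:coup} apply to $M$.
Moreover, $S_U\neq\infty$ if and only if
$A+(U\circ L)\coc{\gamma}B$ has a zero, and the component $q$ of $S_U$
is then such a zero.
\end{corollary}
\begin{proof}
The operator $M$ is a partial inverse of
$(u,y,q)\mapsto\{Lq+\gamma\Psi u\}\times By\times(Aq-L^*u)$. The latter
is the sum of $0\times B\times A$ and a monotone linear operator, so $M$
is maximally monotone. By \eqref{e:coc}, $q$ is a zero of
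$A+(U\circ L)\coc{\gamma}B$ if and only if there is $(y,v)\in\gra B$
such that $-L^*U^*v\in Aq$ and $ULq=y+\gamma U\Psi U^*v$. With
$u=-U^*v$ and $x=U^*y$, this says that
$((x,y,q),(u,v,0))\in Z(M,\gra U\times\HH)$.
\end{proof}

\begin{example}[resolvents]
In Corollary~\ref{c:comp}, take $A=\nu^{-1}(\Id-z)$, where $\nu>0$ and
$z\in\HH$. The component $q$ of $S_U$ is then the resolvent of index
$\nu$ of $(U\circ L)\coc{\gamma}B$ at $z$, whenever it is defined.
Formula \eqref{e:expl} covers only $\nu=\gamma$. For all $\nu$ and
$\gamma$, Theorem~\ref{t:1} gives the law of $q$ on the event
$\{p\in\OO\}$. By Corollary~\ref{c:res}, the auxiliary solutions with
$p\in\OO_\beta$ satisfy
\[
y=J_{\mu_2B}(\tau_2f),\qquad
(\mu_1\Id+\nu LL^*+\gamma\Psi)u=\tau_1e-Lz,\qquad q=z+\nu L^*u,
\]
together with \eqref{e:four}. They involve one resolvent of $B$ and one
linear system. The parallel composition and the resolvent composition
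with parameter $\gamma>0$ are the inverses of $L\coc{0}B^{-1}$ and
$L\coc{1/\gamma}B^{-1}$ \cite{Corn24}. They are therefore covered as
well, through the identity
$J_{\nu T^{-1}}z=z-\nu J_{\nu^{-1}T}(z/\nu)$.
\end{example}

\begin{example}[penalized least squares]
Let $g$ be a proper lower semicontinuous convex function on $\GG$, let
$X_0\colon\GG\to\HH$ be linear, and let $\overline w\in\GG$ and
$\varepsilon\in\HH$. Set $X=X_0U$ and $b=X\overline w+\varepsilon$. When
$g+\|X\cdot-b\|^2/2$ has minimizers, let $\widehat w$ be the one nearest
to $\overline w$, and set $x=\widehat w-\overline w$ and
$u=X^*(b-X\widehat w)$. Then $x+\mu u$ is the error of the debiased
estimator $\widehat w+\mu X^*(b-X\widehat w)$. Its asymptotic normality
is proved in \cite{LiSu23} for separable $g$ and a data-driven $\mu$,
under assumptions on the spectrum of $X_0$.

Let $\delta\in\left]0,\pi/2\right[$, and let $\mathcal{E}$ be the event
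that $x$ and $u$ exist, are nonzero, and make an angle in
$[\delta,\pi-\delta]$. For every $g$, $X_0$, and $n\geq3$, there is a
random unit vector $\widehat e$, which is a nonnegative combination of
$x$ and $u$ almost surely on $\mathcal{E}$, such that
\begin{equation}\label{e:deb}
\Pb\bigl(\mathcal{E}\cap\{\widehat e\in W\}\bigr)
\leq\frac{\sqrt{2\pi n}}{\sin\delta}\,\Pb(e\in W)
\quad\text{for every Borel set }W\subset\Sph.
\end{equation}
For instance, for $t>0$, the probability that $\mathcal{E}$ occurs and
$\|\widehat e\|_\infty>t/\sqrt n$ is at most
$2n\sqrt{2\pi n}\,\exp(-t^2/2)/\sin\delta$. We do not claim that the
coefficients of the combination can be computed from the data.
\end{example}
\begin{proof}
Apply Corollary~\ref{c:coup} with $\KK=\{0\}$ and $M=A\times B$, where
$A=\partial g(\cdot+\overline w)$ and
$B\colon y\mapsto X_0^*(X_0y-\varepsilon)$. The elements of
$Z(M,\gra U)$ correspond to the minimizers, and $u$ is the same for all
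of them. Thus, $S_U=(x,Ux,u,-Uu)$, and \eqref{e:deb} follows. The last
bound uses the spherical cap estimate
$\Pb(\scal{e}{a}>t/\sqrt n)\leq\exp(-t^2/2)$ for $a\in\Sph$
\cite[Lemma~2.2]{Ball97}.
\end{proof}

\end{document}
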